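\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\wbar}{\bar{w}}

\title{Sharp Bounds from LLM Prompts: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reports from large language models can bound the prevalence of a latent binary label once their accuracy has been calibrated. Chen, Rambachan and Tamer characterize the sharp identified set through a rearrangement function of the score distribution, and use the concavity of that function to conclude that the set is a closed interval. This note proves their theorem in full from the definition of the function alone. The admissible joint laws form a box cut by two half-spaces, and the identified set is its projection onto a line. No concavity, continuity or rearrangement property of the function is needed. Separately, one termwise inequality yields their sorting rule, their linear bounds and explicit endpoints. Their lossless reduction of the response matrix is also proved directly, without lifting distributions.
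\end{abstract}

\section{Introduction}

Suppose a collection of texts has been labeled by large language models (LLMs), while the correct label $X^*\in\{0,1\}$ goes unrecorded. The quantity to be learned is
\[
\theta=\Prob(X^*=1).
\]
\citet{CRT2026}, henceforth CRT, ask what the reports reveal about $\theta$ when the models' errors may depend on one another in any way. They combine the reports into a score and assume lower bounds on its average sensitivity and specificity. Their main identification result, Theorem~3 of their paper, describes the sharp set by two inequalities on a function $W^+$ and states that this set is a closed interval. Here $W^+(\theta)$ is the largest total score that a subpopulation of mass $\theta$ can carry.

CRT's proof has two stages. It first settles feasibility at a fixed $\theta$, and then uses the shape of $W^+$ to see how the answer varies with $\theta$. The second stage can be removed. In the first stage, CRT observe that a linear functional maps a polytope onto a closed interval, and they apply this to the total score. Applied to the prevalence instead, the same fact finishes the proof. Table~\ref{tab:steps} compares the two arguments.

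\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs}
\label{tab:steps}
\begin{tabular}{p{7.3cm}p{4.1cm}p{2.2cm}}
\toprule
Ingredient & CRT & This note \\
\midrule
Calibration is linear in the joint masses & Used & Used \\
\addlinespace
The maximum defining $W^+$ is attained & Used & Used \\
\addlinespace
A linear functional maps a polytope onto a closed interval & Used & Used \\
\addlinespace
Concavity of $W^+$ & Stated without proof & Not needed \\
\addlinespace
Upper semicontinuity of $W^+$, for closedness & Implicit & Not needed \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Paper Contributions}
The theorems are CRT's and the tools are standard. The contribution lies in the proofs:
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt]
\item A complete proof of the sharpness theorem (Theorem~\ref{thm:sharp}) whose ingredients are a proper subset of the original ones. It needs no lemma and never compares $W^+$ at two different arguments.
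\item A single inequality that justifies CRT's sorting rule and solves for both endpoints (Proposition~\ref{prop:endpoints}). Their linear bounds, and the sharpness of those bounds for binary scores, then follow without a case analysis (Corollary~\ref{cor:linear}).
\item A proof of their lossless reduction (Theorem~\ref{thm:lossless}) in which one equivalence replaces two inclusions and a lifting construction.
\end{enumerate}
The first item is the main result and does not rely on the other two. CRT's proof is already short, so the saving is modest in length. What it removes is all reliance on regularity of the value function.

\section{Relation to the literature}\label{sec:lit}

\emph{Convex feasible sets in partial identification.} The closest work is CRT's own proof, which is the only earlier proof of the theorem known to me. I keep its parametrization by joint masses and its rewriting of both restrictions as lower bounds on the total score. Obtaining an interval as the linear image of a convex set is a familiar device; see, for example, \citet{MST2018}. CRT themselves describe the endpoints as values of two linear programs in their Section~8, and state an interval property for latent moments in their Lemma~1. They do not use this viewpoint to prove their Theorem~3.

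\emph{Trimming bounds and mean-preserving spreads.} For a fixed mixing weight, the extreme means of a mixture component are found by trimming the observed distribution \citep{HM1995,Lee2009}. \citet[Lemma~1]{AB2022} give a related criterion for a distribution to be a mean-preserving spread of a two-point law. Geometrically, $W^+$ is the upper boundary of the lift zonoid of \citet{KM1998}. These results offer other routes to the theorem. Each must itself be proved, and each still requires translating the calibration restrictions, which is most of the proof below.

\emph{Tail means and buffered probabilities.} The termwise inequality in Section~\ref{sec:endpoints} is the argument of \citet{NP1933}, and the sorting rule is the fractional knapsack rule of \citet{Dantzig1957}. The resulting formula for $W^+$ is that of \citet{RU2002} for conditional value-at-risk. The endpoint formulas are instances of the formula for the buffered probability of exceedance \citep{MU2018}. All of these are derived below in the form needed.

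\section{Framework}\label{sec:framework}

Let $U$ be the recorded summary of the LLM reports on one item. It takes values in a finite set $\calU$, and its law $p_U$ is known. Fix a score $w:\calU\to[0,1]$ with mean $\wbar=\E[w(U)]$. For given $a,b\in(0,1]$, the calibration restrictions are
\begin{equation}
\E[w(U)\mid X^*=1]\ge a,\qquad \E[1-w(U)\mid X^*=0]\ge b.
\label{eq:cal}
\end{equation}
The identified set $\Theta_w$ collects the values of $\Prob(X^*=1)$ over all joint laws of $(X^*,U)$ that have marginal $p_U$ and satisfy \eqref{eq:cal}. As in CRT's proof, each restriction is read after multiplication by the probability of its conditioning event, so it is vacuous when that event is null.\footnote{This matters only at $\theta\in\{0,1\}$. One could instead require the mixture component of weight zero to meet its bound too. If $\max w\ge a$ and $\min w\le1-b$, a point mass does so and nothing changes. Otherwise, under that stricter reading, no pair of components is admissible whatever the data.}

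Introduce a box and two linear functionals on it, the mass and the total score:
\[
\calH=\{h\in\R^{\calU}:0\le h\le p_U\},\qquad
t(h)=\sum_u h(u),\qquad s(h)=\sum_u w(u)h(u).
\]
In this notation, CRT's definition of $W^+$ is
\begin{equation}
W^+(\theta)=\max\{s(h):h\in\calH,\ t(h)=\theta\},\qquad \theta\in[0,1].
\label{eq:W}
\end{equation}
The maximum exists because the constraint set is compact and contains $\theta p_U$.

\section{Identification by calibration}\label{sec:calibration}

\subsection{Sharpness: a proof by projection}

\begin{theorem}[Sharp set for a calibrated score; CRT, Theorem~3]\label{thm:sharp}
The identified set is a closed interval, possibly empty, and is given by
\begin{equation}
\Theta_w=\bigl\{\theta\in[0,1]:\ W^+(\theta)\ge a\theta\ \text{ and }\ W^+(\theta)\ge\wbar-(1-b)(1-\theta)\bigr\}.
\label{eq:sharp}
\end{equation}
\end{theorem}

\begin{proof}
Joint laws with marginal $p_U$ correspond one-to-one to points $h\in\calH$: put mass $h(u)$ on $(1,u)$ and mass $p_U(u)-h(u)$ on $(0,u)$. The positive items then have mass $t(h)$ and total score $s(h)$, and the negative items have mass $1-t(h)$ and total score $\wbar-s(h)$. So \eqref{eq:cal} says exactly that
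\begin{equation}
s(h)\ge a\,t(h),\qquad s(h)\ge\wbar-(1-b)\bigl(1-t(h)\bigr).
\label{eq:cuts}
\end{equation}
These inequalities cut a compact convex set $K$ out of $\calH$, so its linear image $t(K)=\Theta_w$ is a closed interval or empty. Among the $h\in\calH$ with $t(h)=\theta$, the right-hand sides of \eqref{eq:cuts} are constant. Hence some such $h$ lies in $K$ if and only if one that maximizes $s$ does, which is \eqref{eq:sharp}.
\end{proof}

\begin{remark}[Interpretation]
The two conclusions have separate causes. The set is an interval because a mixture of calibrated joint laws is calibrated. One function describes it because, at a fixed prevalence, moving score from the negative items to the positive items raises sensitivity and specificity together.
\end{remark}

\subsection{Endpoints: sorting and the linear bounds}\label{sec:endpoints}

The proof of Theorem~\ref{thm:sharp} did not evaluate $W^+$. CRT also state that $W^+(\theta)$ is attained by the \emph{greedy fill}. This takes the cells of positive probability in decreasing order of score and sets $h(u)=p_U(u)$ until mass $\theta$ is reached, filling the last cell partially if necessary. The next result proves that statement and solves \eqref{eq:sharp}.

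Write $x_+=\max\{x,0\}$, and let $\calC$ consist of $0$, $1$ and the support points of $w(U)$.

\begin{proposition}[Sorting and explicit endpoints]\label{prop:endpoints}
The greedy fill attains \eqref{eq:W}, and
\begin{equation}
W^+(\theta)=\min_{c\in\calC}\bigl\{c\theta+\E[(w(U)-c)_+]\bigr\}.
\label{eq:dual}
\end{equation}
Consequently $\Theta_w=\{\theta:\theta_L\le\theta\le\theta_U\}$, where
\begin{align}
\theta_L&=\max\Bigl\{0,\ 1-\min_{c\in\calC,\ c>1-b}\frac{\E[(c-w(U))_+]}{c+b-1}\Bigr\},\label{eq:lower}\\
\theta_U&=\min\Bigl\{1,\ \min_{c\in\calC,\ c<a}\frac{\E[(w(U)-c)_+]}{a-c}\Bigr\}.\label{eq:upper}
\end{align}
\end{proposition}

\begin{proof}
Let $h\in\calH$ have mass $\theta$, and let $c\in\calC$. Term by term,
\[
s(h)-c\theta=\sum_u(w(u)-c)\,h(u)\ \le\ \sum_u(w(u)-c)_+\,p_U(u).
\]
Equality holds if $h=p_U$ where $w>c$ and $h=0$ where $w<c$. The greedy fill has this form, with $c$ the score of its last cell (take $c=1$ if $\theta=0$). This proves both its optimality and \eqref{eq:dual}.

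Now substitute \eqref{eq:dual} into \eqref{eq:sharp}, using the identity $\E[(w(U)-c)_+]=\wbar-c+\E[(c-w(U))_+]$ in the second condition. The two conditions become, for every $c\in\calC$,
\[
(a-c)\,\theta\le\E[(w(U)-c)_+],\qquad (c+b-1)(1-\theta)\le\E[(c-w(U))_+].
\]
On $[0,1]$, the first is automatic when $c\ge a$ and the second when $c\le1-b$. Dividing by the positive coefficients in the remaining inequalities gives \eqref{eq:lower} and \eqref{eq:upper}.
\end{proof}

\begin{corollary}[Linear bounds; CRT, Proposition~2 and Corollary~1]\label{cor:linear}
Every $\theta\in\Theta_w$ satisfies
\begin{equation}
\max\Bigl\{0,\frac{\wbar+b-1}{b}\Bigr\}\le\theta\le\min\Bigl\{1,\frac{\wbar}{a}\Bigr\}.
\label{eq:linear}
\end{equation}
If $w(U)\in\{0,1\}$ almost surely, these bounds describe $\Theta_w$ exactly. No smaller set is valid for all score laws with mean $\wbar$.
\end{corollary}

\begin{proof}
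Keeping only $c=1$ in \eqref{eq:lower} and $c=0$ in \eqref{eq:upper} gives \eqref{eq:linear}. For a binary score $\calC=\{0,1\}$, so no term has been dropped. Finally, every $\wbar\in[0,1]$ is the mean of a Bernoulli law.
\end{proof}

\begin{remark}[A numerical check]
In CRT's simulation the score takes the values $0,0.2,\dots,1$, with rounded probabilities $0.118$, $0.137$, $0.152$, $0.178$, $0.208$, $0.207$. At $a=b=0.7$, the minimizing cutoffs are $c=0.6$ in \eqref{eq:lower} and $c=0.2$ in \eqref{eq:upper}. They give $\theta_L=1-0.156/0.3=0.480$ and $\theta_U=0.392/0.5=0.784$. Up to the rounding of the inputs, this is the interval $[0.479,0.784]$ that CRT report.
\end{remark}

\section{Prompt exchangeability: the reduction without lifting}\label{sec:lossless}

CRT's other principal theorem concerns $J$ models that each answer $M$ prompts. The answers form a matrix $R\in\{0,1\}^{J\times M}$ with law $\pi_R$. Let $N(r)$ record how often each vector in $\{0,1\}^J$ occurs as a column of $r$. For a law $q$ on matrices, write $q^N$ for the induced law of $N$, and set $p_N=\pi_R^N$.

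A law is \emph{prompt-exchangeable} if it is invariant under permutations of the columns. Matrices with the same histogram differ by such a permutation, so a prompt-exchangeable law is constant on each fiber $\{r:N(r)=n\}$.

Let $\calA_R$ be any set of pairs $(q_0,q_1)$ of laws on matrices, and let $\calA_R^{\mathrm{ex}}$ be the subset in which both laws are prompt-exchangeable. Let $\calA_N$ be a set of pairs of laws on histograms. The two identified sets are
\begin{align*}
\Theta_R^{\mathrm{ex}}&=\{\theta\in[0,1]:\pi_R=(1-\theta)q_0+\theta q_1\text{ for some }(q_0,q_1)\in\calA_R^{\mathrm{ex}}\},\\
\Theta_N&=\{\theta\in[0,1]:p_N=(1-\theta)\nu_0+\theta\nu_1\text{ for some }(\nu_0,\nu_1)\in\calA_N\}.
\end{align*}

\begin{assumption}[Matched restrictions; CRT, Assumption~1(ii)]\label{ass:match}
$\calA_N=\{(q_0^N,q_1^N):(q_0,q_1)\in\calA_R^{\mathrm{ex}}\}$.
\end{assumption}

\begin{theorem}[Lossless reduction; CRT, Theorem~4]\label{thm:lossless}
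If $\pi_R$ is prompt-exchangeable and Assumption~\ref{ass:match} holds, then $\Theta_R^{\mathrm{ex}}=\Theta_N$.
\end{theorem}

\begin{proof}
By Assumption~\ref{ass:match}, both sets are defined by a search over the same pairs $(q_0,q_1)\in\calA_R^{\mathrm{ex}}$. The first requires the residual $d=\pi_R-(1-\theta)q_0-\theta q_1$ to vanish, and the second requires it to sum to zero on each fiber of $N$. Since $d$ is constant on each fiber, the two requirements are equivalent.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The sharp set for a calibrated score is the projection of a box cut by two half-spaces. That description gives both CRT's formula and the fact that the set is a closed interval. The shape of the rearrangement function is needed only to compute the endpoints, and there one termwise inequality is enough.

\end{document}
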